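# DIMENSION-FREE COMPLEXITY OF AN ADAPTIVE TRUST REGION ALGORITHM FOR LARGE-RESIDUAL LEAST SQUARES PROBLEMS WITH A BOUNDED NUMBER OF SMOOTH PIECES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic trust region algorithm is given for least squares problems whose objective is locally a continuous selection of at most \(N\) functions, with uniformly Lipschitz gradients and uniformly bounded gradient jumps. The algorithm sees only the value and one active gradient at each point. No small residual, weak convexity or growth condition is assumed. For fixed \(N\) and fixed problem constants, it finds a point whose Goldstein subdifferential of radius \(\delta\) contains a vector of norm at most \(\epsilon\) in
\[
O\big(\epsilon^{-2}\log\log(1/\delta)\,[\log(1/\epsilon)+\log\log(1/\delta)]\big)
\]
evaluations. This bound is independent of the dimension, and its constant is exponential in \(N\). Separate lower bounds of orders \(\epsilon^{-2}\) and \(\log\log(1/\delta)\) hold for deterministic methods when \(\delta\) is small. A variant with a fixed radius costs \(O(N^2\max\{\epsilon^{-2},(\delta\epsilon)^{-1}\}\log(1/\epsilon))\) evaluations.

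## 1. Introduction

We study the problem
\[
\min_{x\in\mathbb R^n}F(x)=\tfrac12\|f(x)\|^2, \tag{1.1}
\]
where \(f:\mathbb R^n\to\mathbb R^m\) is locally Lipschitz. At a solution, \(f\) may be both nonzero and nondifferentiable.

Trust region methods for nonsmooth equations and for (1.1) were developed by Qi [15] and by Sun, Sampaio and Yuan [18]. Sheng, Yuan, Cui, Duan and Wang [17] replace \(f\) by a smooth approximation \(P_k\) with Jacobian \(J_k\), adopt the radius of Fan and Yuan [6], and solve
\[
\min\ \tfrac12\|P_k(x_k)+J_kd\|^2+\tfrac12d^TB_kd
\quad\text{s.t.}\quad \|d\|\le\lambda_k\|J_k^TP_k(x_k)\|.
\]
Their global convergence theorem [17, Theorem 3.1] states that \(J_k^TP_k(x_k)\to0\) if the level set, the Jacobians and the matrices \(B_k\) are bounded. Their local theorem requires a continuous, positive definite Hessian and a Dennis–Moré condition.

The global theorem gives no rate. Its proof uses a model error of order \(\|d\|^2\), and its conclusion concerns the gradient of the approximation. The difficulty with \(F\) itself is visible for
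\[
f(x)=(1+|x_1|,\ 2-|x_2|)^T. \tag{1.2}
\]
The minimizers \((0,\pm2)\) lie on a kink, and \(\|\nabla F\|\ge1\) wherever the gradient exists. There is also a concave kink along \(x_2=0\), so \(F\) is not weakly convex.

For such functions we use the measure of Goldstein [9]. With \(\partial\) denoting the Clarke subdifferential, put
\[
\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|z-x\|\le\delta}\partial F(z).
\]
The goal is a point with \(\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon\). Thus \(\delta\) measures how accurately the relevant kinks have been located.

For general Lipschitz functions, randomized methods reach this goal in \(O(\delta^{-1}\epsilon^{-3})\) evaluations, up to logarithms [4, 19], and no deterministic method has a dimension-free bound [10]. Kong and Lewis [11] obtain a deterministic bound for differences of convex functions, of order \(\epsilon^{-5}\) when \(\delta=\epsilon\). The smooth order \(\epsilon^{-2}\) is available, with related stationarity measures, for a known convex function composed with a smooth map [3]. Zhang and Sra [20] match the smooth benchmark for weakly convex functions with unknown smooth pieces. Gebken and Ulbrich [7, 8] prove asymptotic superlinear convergence for finite maxima, using higher derivatives and a growth condition. Lewis and Pirani [12] study growth conditions related to linear convergence for piecewise smooth functions.

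Our purpose is a quantitative global convergence theorem for piecewise smooth objectives with arbitrary kinks. For a bounded number of pieces, Theorem 4.1 attains the order \(\epsilon^{-2}\) up to a logarithm, and replaces the factor \(\delta^{-1}\) by at most \((\log\log(1/\delta))^2\). For example, the radius \(\delta=2^{-1/\epsilon}\) costs only \(O(\epsilon^{-2}\log^2(1/\epsilon))\) evaluations. We know of no earlier worst-case bound for this black-box class that is even polylogarithmic in \(1/\delta\).

The class is narrower than that of [4, 19], and the constant in Theorem 4.1 is exponential in the number of pieces. The result strengthens the global part of [17], with a different algorithm. Its superlinear rate concerns \(\delta\) for fixed \(\epsilon\), and is not a Q-superlinear rate for the iterates.

Several ingredients have precedents:

- Counting cuts by the pieces that generate them is used in [7, 20], and superlinearly decreasing radii are used in [7].
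- Searching a segment for a useful subgradient is classical [13]; see also [4, 11].
- The two-sided inequality in Proposition 2.1 is modeled on the max–min representation of piecewise affine functions [14].
- The norm penalty in our subproblem comes from Ekeland's principle [5].

The main additional idea is a counting argument. A set of pieces whose gradients nearly cancel may force the radius down although no stationary point is nearby. We show that, within one stage of the algorithm, each such set can do this at most once at each radius.

Section 2 contains the definitions and a segment search. Section 3 gives the trial step and a first global result. Section 4 introduces the adaptive radius and proves the main theorem. Lower bounds follow in Section 5, and conclusions in Section 6.

Norms are Euclidean, \(B(x,r)\) is a closed ball, and \(\log\) has base 2. Convex subproblems are assumed to be solved exactly. From now on, constants in \(O(\cdot)\) are absolute unless stated otherwise.

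## 2. Preliminary

Partition the residuals into \(b\) blocks, and let \(F_i\) be half the sum of the squared residuals in block \(i\). Then \(F=\sum_{i=1}^bF_i\). One *evaluation* at \(z\) returns all values \(F_i(z)\) and vectors \(g_i(z)\in\partial F_i(z)\).

**Definition 2.1.** A point \(x\) is *\((\delta,\epsilon)\)-stationary* if
\[
\operatorname{dist}\Big(0,\sum_{i=1}^b\partial_\delta F_i(x)\Big)\le\epsilon .
\]

For \(b=1\) this is Goldstein stationarity of \(F\), which is the case described in the abstract. For \(b=m\) it approximates the componentwise condition \(0\in\sum_i f_i(x)\partial f_i(x)\). That condition is weaker in general, but there may be far fewer pieces to count.

**Definition 2.2.** Let \(\phi\) be a continuous function and \(g\) a vector field on a ball \(U\). The pair \((\phi,g)\) is *of class \((N,L,G)\)* on \(U\) if there are \(C^1\) functions \(\phi_1,\dots,\phi_N\), called *pieces*, such that

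(i) every \(z\in U\) has a *label* \(j\) with \(\phi(z)=\phi_j(z)\) and \(g(z)=\nabla\phi_j(z)\);

(ii) every \(\nabla\phi_j\) is \(L\)-Lipschitz on \(U\);

(iii) \(\|\nabla\phi_j(z)-\nabla\phi_{j'}(z)\|\le G\) for all \(j,j'\) and \(z\in U\).

We fix one label for each point. Labels are used only in proofs. The *cut* at \(z\) is \(\ell_z(y)=\phi(z)+g(z)^T(y-z)\). If \(z\) has label \(j\), then
\[
|\ell_z(y)-\phi_j(y)|\le\tfrac L2\|y-z\|^2,\qquad y\in U. \tag{2.1}
\]
We use the standard fact that a continuous selection of finitely many \(C^1\) functions is locally Lipschitz [16, Section 4.1].

The next proposition finds a cut that is low at one end of a segment and high at the other. Either one of its two tolerances can be made very small at little cost.

**Proposition 2.1.** *Let \((\phi,g)\) be of class \((N,L,G)\) on \(U\), and let \(x,y\in U\) with \(s=\|y-x\|>0\). Let \(\alpha,\beta>0\), put \(\tau=\max\{\alpha,\beta\}\) and \(\tau'=\min\{\alpha,\beta\}\), and suppose \(\tau\ge4Ls^2\). A deterministic search finds \(z\in[x,y]\) with*
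\[
\ell_z(x)\le\phi(x)+\alpha,\qquad \ell_z(y)\ge\phi(y)-\beta \tag{2.2}
\]
*in \(O(N\Gamma)\) evaluations, where*
\[
\Gamma=\log(2+Gs/\tau)+\log\log(4\tau/\tau'). \tag{2.3}
\]

*Proof.* Replacing \((\phi,g)\) by \((-\phi,-g)\) and exchanging \(x\) and \(y\) exchanges the roles of the tolerances. So assume \(\alpha\le\beta\). Put
\[
h(t)=\phi(x+t(y-x))-(1-t)\phi(x)-t\phi(y),\qquad 0\le t\le1.
\]
Define \(h_j\) by replacing only the first \(\phi\) by \(\phi_j\). Let \(\kappa=Ls^2\le\beta/4\) and \(M=Gs+\kappa+2\beta\).

Each \(h_j'\) is \(\kappa\)-Lipschitz, and \(|h_j'-h_{j'}'|\le Gs\). Almost everywhere \(h'\) equals one of the \(h_j'\). Since \(h(0)=h(1)=0\), some piece has a nonnegative slope somewhere, and some piece has a nonpositive slope somewhere. Hence \(h\) and all \(h_j\) are \((M-2\beta)\)-Lipschitz.

For \(t>0\), define
\[
\psi(t)=\frac{h(t)-\alpha}{t}+\alpha-\kappa t,\qquad E_j(t)=h_j(t)-th_j'(t),
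\]
and define \(\psi_j\) from \(h_j\) in the same way as \(\psi\). At a point \(t\) with label \(j\), the first inequality in (2.2) says that \(E_j(t)\le\alpha\). If it holds, then
\[
\ell_z(y)-\phi(y)=h(t)+(1-t)h_j'(t)\ge\frac{h(t)-\alpha}{t}+\alpha\ge\psi(t). \tag{2.4}
\]

*The search.* Let \(t_0=\alpha/M\le1/2\) and \(I_0=[t_0,1]\). Split \(I_k\) at the geometric mean of its endpoints. Let \(I_{k+1}\) be a half on which \(\max\{\psi,-\beta/2\}\) has the larger increment. Evaluate every endpoint, and stop when one satisfies (2.2).

Write \(I_k=[a_k,a_k']\) and \(\lambda_k=\ln(a_k'/a_k)=2^{-k}\lambda_0\). Since \(\psi(t_0)\le-\beta\) and \(\psi(1)=-\kappa\ge-\beta/4\), the increment on \(I_k\) is at least \(2^{-k}\beta/4\). Therefore
\[
\psi(a_k')>-\beta/2,\qquad \psi(a_k')-\psi(a_k)\ge2^{-k}\beta/4. \tag{2.5}
\]

*Short intervals.* Call \(k\) *late* if \(\lambda_k\le\beta/(16M)\), which implies \(\lambda_k\le1/32\). Let \(k\) be late, let \(t,t_1\in I_k\), and let \(j\) be the label of \(t_1\). Then
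\[
\psi_j(t)-\psi(t_1)=\frac{h_j(t)-h_j(t_1)}t+\frac{h(t_1)-\alpha}{t_1}\cdot\frac{t_1-t}{t}-\kappa(t-t_1),
\]
and the same identity holds without the index \(j\). Since \(|h(t_1)-\alpha|/t_1\le2M\) and \(|t-t_1|/t\le2\lambda_k\), we get
\[
|\psi_j(t)-\psi(t_1)|\le8M\lambda_k,\qquad |\psi(t)-\psi(t_1)|\le8M\lambda_k. \tag{2.6}
\]
By (2.5) and (2.6), \(\psi\ge-\beta\) on \(I_k\).

Suppose that an endpoint \(t_1\) of \(I_k\), with label \(j\), fails (2.2). Then (2.4) forces \(E_j(t_1)>\alpha\). Since \(E_j'(t)=-th_j''(t)\) almost everywhere,
\[
|E_j(t)-E_j(t_1)|\le\tfrac\kappa2|t^2-t_1^2|\le\kappa t^2,\qquad t\in I_k.
\]
Consequently \(t^2\psi_j'(t)=\alpha-E_j(t)-\kappa t^2\le0\), so \(\psi_j\) is nonincreasing on \(I_k\).

*Counting.* Take any finite number of intervals generated before the search stops, and let \(t^*\) belong to all of them. For a late index \(k\) among them, let \(j,j'\) be the labels of \(a_k,a_k'\). Monotonicity and (2.5) give
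\[
\psi_{j'}(t^*)-\psi_j(t^*)\ge2^{-k}\beta/4.
\]
By this and (2.6), one label \(p\in\{j,j'\}\) satisfies
\[
2^{-k}\beta/8\le|\psi_p(t^*)-\psi(t^*)|\le16M\lambda_02^{-k}.
\]
For fixed \(p\), the middle term does not depend on \(k\). Each label therefore serves at most \(1+\log(128M\lambda_0/\beta)\) late indices. At most \(1+\log(16M\lambda_0/\beta)\) indices are not late. Finally, \(M/\beta\le3+Gs/\beta\) and \(\lambda_0=\ln(M/\beta)+\ln(\beta/\alpha)\), so the total is \(O(N\Gamma)\). ∎

## 3. New algorithm and global convergence

Fix \(x_0\) and \(\epsilon>0\), and put
\[
\Omega=\{x:F(x)\le F(x_0)\},\qquad F_{\rm gap}=F(x_0)-\inf F .
\]

**Assumption A.** There are constants \(L>0\), \(G\ge0\) and positive integers \(\nu,S\) with the following property. For every \(c\in\Omega\), each pair \((F_i,g_i)\) is of class \((N_i,L/b,G/b)\) on \(B(c,\epsilon/L)\), where
\[
\prod_{i=1}^b(2^{N_i}-1)\le\nu,\qquad 1+\sum_{i=1}^bN_i(N_i-1)\le S .
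\]
The pieces and the numbers \(N_i\) may depend on \(c\).

**Remark 3.1.** Suppose that \(\Omega\) is bounded and that \(f\) is a continuous selection of finitely many maps with locally Lipschitz Jacobians. Compute \(g_i(z)\) from an essentially active map, meaning one that agrees with \(f\) on an open set whose closure contains \(z\). Such a map always exists [16, Section 4.1]. Then Assumption A holds with the same constants for all \(\epsilon\le1\).

For \(b=1\) and \(N\) pieces, one may take \(\nu=2^N-1\) and \(S=N^2\). For example, (1.2) has \(N=4\). For \(b=m\), suppose that on each ball at most \(k\) residuals have two pieces and the others have one. Then one may take \(\nu=3^k\) and \(S=1+2k\).

Let \(\ell_{i,z}\) be the cut of \(F_i\) at \(z\). For finite sets \(Z_i\), define the model
\[
q_i(y)=\max_{z\in Z_i}\ell_{i,z}(y),\qquad q=\sum_iq_i .
\]
The trust region subproblem is the second-order cone program
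\[
\min\ q(y)+\sigma\|y-x\|\quad\text{s.t.}\quad\|y-x\|\le\Delta. \tag{3.1}
\]
The following procedure uses parameters \(\sigma>0\), \(\eta\ge4L\Delta^2>0\), \(\alpha\ge\eta\) and \(\omega\ge0\). The calling algorithm sets \(\sigma\) and \(\eta\).

**Procedure \(\mathrm{Trial}(x,\Delta,\alpha,\omega)\).**

**Step 0.** Set \(Z_i=\{x\}\) for every \(i\).

**Step 1.** Let \(y\) solve (3.1), evaluate at \(y\), and put \(\beta=\eta+\omega\|y-x\|\).

**Step 2.** If \(F(y)\le q(y)+\beta+\eta\), return \(y\) and \(\mu=\operatorname{dist}(0,\partial q(y))\).

**Step 3.** Choose \(i\) with \(F_i(y)>q_i(y)+(\beta+\eta)/b\). Apply Proposition 2.1 to \(F_i\) on \([x,y]\), with tolerances \(\alpha/b\) and \(\beta/b\). Add the resulting point to \(Z_i\) and go to Step 1.

Since \(q(x)\ge F(x)\), Step 3 is reached only when \(y\ne x\).

Fix \(c\in\Omega\), and let \(F_{ij}\) be the pieces on \(B(c,\epsilon/L)\). A *pattern* is a tuple \(A=(A_1,\dots,A_b)\) of nonempty sets \(A_i\subset\{1,\dots,N_i\}\). There are at most \(\nu\) patterns. A *mixture* of \(A\) is a function
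\[
\Phi=\sum_i\sum_{j\in A_i}w_{ij}F_{ij},\qquad w_{ij}\ge0,\quad\sum_{j\in A_i}w_{ij}=1 .
\]
The *pattern of a call* consists of the labels of the cuts that attain the maxima \(q_i(y)\) at the returned point.

**Lemma 3.1.** *Let Assumption A hold, and let \(B(x,\Delta)\subset B(c,\epsilon/L)\) with \(c\in\Omega\). The procedure returns after at most \(S\) subproblems and \(O(S\bar\Gamma)\) evaluations, where \(\bar\Gamma\ge1\) is any bound on (2.3) for its searches. With \(s=\|y-x\|\),*
\[
F(y)\le F(x)-(\sigma-\omega)s+\alpha+2\eta. \tag{3.2}
\]
*Every mixture \(\Phi\) of the pattern of the call satisfies*
\[
F(x)-\Phi(x)\ge-\alpha-\tfrac12\eta,\qquad F(y)-\Phi(y)\le\tfrac52\eta+\omega s. \tag{3.3}
\]
*If \(s<\Delta\), then \(\mu\le\sigma\) and \(x\) is \((\Delta,\sigma)\)-stationary.*

*Proof.* By (2.1), each cut differs from its piece by at most \(2L\Delta^2/b\le\eta/(2b)\) on \(B(x,\Delta)\). Two cuts with the same label therefore differ by at most \(\eta/b\) there. The cut added in Step 3 satisfies
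\[
\ell_{i,z}(y)\ge F_i(y)-\beta/b>q_i(y)+\eta/b,
\]
so its label is new. Block \(i\) is thus chosen at most \(N_i-1\) times, at a cost of \(O(N_i\bar\Gamma)\) each time. This proves both counts.

Every cut satisfies \(\ell_{i,z}(x)\le F_i(x)+\alpha/b\). Hence
\[
q(y)+\sigma s\le q(x)\le F(x)+\alpha,
\]
and the test in Step 2 gives (3.2).

For every piece in the pattern of the call,
\[
F_{ij}(x)\le F_i(x)+(\alpha+\eta/2)/b,\qquad F_{ij}(y)\ge q_i(y)-\eta/(2b).
\]
Taking weighted sums and using Step 2 again gives (3.3).

If \(s<\Delta\), the constraint in (3.1) is inactive, so \(0\in\partial q(y)+B(0,\sigma)\). Moreover,
\[
\partial q(y)=\sum_i\operatorname{conv}\{g_i(z):z\in Z_i,\ \ell_{i,z}(y)=q_i(y)\}\subset\sum_i\partial_\Delta F_i(x). \tag{3.4}
\]
This proves the last assertion. ∎

A fixed radius already gives a bound that is polynomial in the number of pieces.

**Algorithm 1. Fixed Radius Algorithm**

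**Step 0.** Given \(x_0,\delta,\epsilon\), set \(x=x_0\), \(\Delta=\min\{\delta,\epsilon/(32L)\}\), \(\sigma=\epsilon\) and \(\eta=\epsilon\Delta/8\).

**Step 1.** Obtain \(y\) from \(\mathrm{Trial}(x,\Delta,\eta,0)\).

**Step 2.** If \(\|y-x\|<\Delta\), output \(x\). Otherwise set \(x:=y\) and go to Step 1.

**Theorem 3.1.** *Let Assumption A hold and let \(\delta>0\). Algorithm 1 outputs a \((\delta,\epsilon)\)-stationary point after*
\[
O\Big(S\Big(1+F_{\rm gap}\max\Big\{\frac{L}{\epsilon^2},\frac1{\delta\epsilon}\Big\}\Big)\log\Big(2+\frac G\epsilon\Big)\Big)
\]
*evaluations.*

*Proof.* We have \(\eta\ge4L\Delta^2\). By (3.2), each move reduces \(F\) by at least \(5\epsilon\Delta/8\). Thus the iterates stay in \(\Omega\), and there are at most \(1+2F_{\rm gap}/(\epsilon\Delta)\) calls. In every search the two tolerances are equal, so (2.3) is at most \(1+\log(2+8G/\epsilon)\). Lemma 3.1 gives the cost and the stationarity of the output. ∎

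## 4. Superlinear convergence of the stationarity radius

We now remove the factor \(1/\delta\). The scaled radius is squared after a short step, and its square root is taken after a full step. A short step is followed by a second call of the procedure. In terms of (3.3), the first call is very accurate at its starting point, and the second at its end point.

**Algorithm 2. Adaptive Radius Algorithm**

**Step 0.** Given \(x_0,\delta,\epsilon\), set
\[
x=x_0,\qquad \theta=\frac{\epsilon}{18\nu},\qquad R=\frac{\theta^2}{80\epsilon L}.
\]

**Step 1.** Set \(c:=x\), \(\sigma:=\epsilon\) and \(\Delta:=R/2\).

**Step 2.** Set \(\eta:=4L\Delta^2\). Obtain \(y\) from \(\mathrm{Trial}(x,\Delta,\eta,\theta)\), and let \(s=\|y-x\|\).

- If \(s=\Delta\), set \(x:=y\) and \(\Delta:=\sqrt{R\Delta}\), and go to Step 6.
- If \(s<\Delta\le\delta\), output \(x\).
- Otherwise go to Step 3.

**Step 3.** If \(s>0\), obtain \(\hat y\) from \(\mathrm{Trial}(y,s,\eta+\theta s,0)\). If \(s=0\), set \(\hat y=y\). Let \(\hat s=\|\hat y-y\|\). Take \(\mu\) from the second call if \(\hat s<s\), and from the first call if \(\hat s=s\).

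**Step 4.** If \(\mu>\sigma-5\theta\), set \(\sigma:=\sigma-6\theta\) and \(\Delta:=R/2\), and go to Step 2.

**Step 5.** If \(F(\hat y)\le F(x)-(\sigma-3\theta)\|\hat y-x\|\), set \(x:=\hat y\). In either case set \(\Delta:=\Delta^2/R\).

**Step 6.** If \(F(c)-F(x)\ge\epsilon R/4\), go to Step 1. Otherwise go to Step 2.

An *iteration* begins at each visit to Step 2, and a *phase* begins at each visit to Step 1. A *stage* is a maximal sequence of iterations in one phase that use the same \(\sigma\). An iteration is a *full step* if \(s=\Delta\), and a *contraction* if it reaches Step 5.

If an iteration reaches Step 3, its *pattern* is the pattern of the call that supplies \(\mu\). That call ends strictly inside its trust region, so \(\mu\le\sigma\).

Within a phase we use the pieces on \(B(c,\epsilon/L)\). For each pattern \(A\), fix a mixture \(\Phi_A\) that minimizes \(\|\nabla\Phi(c)\|\), and put
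\[
\mu_A=\|\nabla\Phi_A(c)\|,\qquad D_A=F-\Phi_A .
\]

**Lemma 4.1.** *Let Assumption A hold. Each phase has at most \(\nu+1\) stages, and \(\sigma\ge2\epsilon/3\) throughout. All points of the phase lie in \(B(c,3R/2)\). Every move from \(x\) to \(x^+\) satisfies*
\[
F(x)-F(x^+)\ge(\sigma-3\theta)\|x^+-x\|\ge\tfrac\epsilon2\|x^+-x\|. \tag{4.1}
\]
*If an iteration has pattern \(A\), then \(|\mu-\mu_A|\le\theta/2\).*

*Proof.* We use induction over the iterations, together with the inequality \(6LR\le\theta\). Suppose that \(\sigma\) has been reduced at most \(\nu\) times in the current phase. Then \(\sigma\ge\epsilon-6\nu\theta=2\epsilon/3\), and so \(\sigma-3\theta\ge\epsilon/2\).

At the start of the iteration, \(F(c)-F(x)<\epsilon R/4\). Inequality (4.1) for the earlier moves gives \(c\in\Omega\) and \(\|x-c\|<R/2\). Also \(\Delta\le R/2\), because a full step of length \(R/2\) ends the phase by (4.1). Both calls therefore work inside \(B(c,3R/2)\subset B(c,\epsilon/L)\).

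A move in Step 5 satisfies (4.1) by its acceptance test. For a full step, \(3\eta=12L\Delta^2\le\theta\Delta\), so (3.2) gives a reduction of at least \((\sigma-2\theta)\Delta\).

Each vector \(g_i(z)\) in (3.4) is within \(3LR/(2b)\le\theta/(2b)\) of \(\nabla F_{ij}(c)\), where \(j\) is the label of \(z\). Hence \(|\mu-\mu_A|\le\theta/2\). If Step 4 reduces \(\sigma\), then \(\sigma-5\theta<\mu\le\sigma\), and therefore
\[
\mu_A\in\big(\sigma-\tfrac{11}2\theta,\ \sigma+\tfrac12\theta\big].
\]
These intervals are disjoint for the successive values of \(\sigma\). Different reductions in one phase thus have different patterns, and there cannot be more than \(\nu\) of them. ∎

**Lemma 4.2.** *Let Assumption A hold. Consider a contraction with pattern \(A\) that starts at \(x\) and ends at \(x^+\), where possibly \(x^+=x\). Then*
\[
D_A(x)\ge-5\eta,\qquad D_A(x^+)\le13\epsilon\eta/\theta. \tag{4.2}
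\]
*Moreover, every move from \(u\) to \(u^+\) in the same stage satisfies*
\[
D_A(u^+)\le D_A(u)-\theta\|u^+-u\|. \tag{4.3}
\]

*Proof.* In a contraction, \(\mu\le\sigma-5\theta\). By Lemma 4.1 and the \(L\)-Lipschitz continuity of \(\nabla\Phi_A\),
\[
\|\nabla\Phi_A\|\le\mu_A+\theta/2\le\sigma-4\theta\quad\text{on }B(c,3R/2). \tag{4.4}
\]
Together with (4.1), this proves (4.3).

Applying (3.2) to the two calls gives
\[
F(y)\le F(x)-(\sigma-\theta)s+3\eta,\qquad
F(\hat y)\le F(y)-\sigma\hat s+\theta s+3\eta. \tag{4.5}
\]
The second inequality is trivial when \(s=0\). We claim that
\[
D_A(x)\ge-5\eta,\qquad D_A(\hat y)\le6\eta. \tag{4.6}
\]

Suppose first that \(\hat s=s\). Then \(A\) comes from the first call, and (3.3) gives \(D_A(x)\ge-\frac32\eta\) and \(D_A(y)\le\frac52\eta+\theta s\). By (4.4) and (4.5),
\[
D_A(\hat y)\le D_A(y)-(\sigma-\theta)s+3\eta+(\sigma-4\theta)s\le\tfrac{11}2\eta-2\theta s .
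\]

Suppose next that \(\hat s<s\). Then \(A\) comes from the second call, and (3.3) gives \(D_A(\hat y)\le\frac52\eta\) and \(D_A(y)\ge-\frac32\eta-\theta s\). By (4.4) and (4.5),
\[
D_A(x)\ge D_A(y)+(\sigma-\theta)s-3\eta-(\sigma-4\theta)s\ge-\tfrac92\eta+2\theta s .
\]
This proves (4.6), and hence (4.2) if \(\hat y\) is accepted.

If \(\hat y\) is rejected, put \(t=s+\hat s\ge\|\hat y-x\|\). The sum of the inequalities (4.5) and the failed acceptance test give
\[
(\sigma-2\theta)t-6\eta\le F(x)-F(\hat y)<(\sigma-3\theta)t .
\]
Thus \(t<6\eta/\theta\). Using (4.4) and \(\epsilon/\theta\ge18\), we obtain
\[
D_A(x^+)=D_A(x)\le D_A(\hat y)+2\sigma t\le6\eta+12\epsilon\eta/\theta\le13\epsilon\eta/\theta .
\]
This proves (4.2) in the remaining case. ∎

**Theorem 4.1.** *Let Assumption A hold, let \(\delta>0\), and put*
\[
H=\log\log\Big(4+\frac{\epsilon}{L\delta}\Big).
\]
*Algorithm 2 outputs a \((\delta,\epsilon)\)-stationary point of \(\Omega\) after*
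\[
O\Big(\nu^4S\Big(1+\frac{LF_{\rm gap}}{\epsilon^2}\Big)\,H\,\Big[H+\log\Big(2\nu+\frac{\nu G}{\epsilon}\Big)\Big]\Big) \tag{4.7}
\]
*evaluations.*

*Proof.* Any output is \((\delta,\epsilon)\)-stationary by Lemma 3.1, and lies in \(\Omega\) by (4.1). It remains to count the evaluations.

Every radius used has the form \(\Delta_h=R\,2^{-2^h}\) for an integer \(h\ge0\), which we call its *level*. A stage starts at level 0. A contraction raises the level by one. A full step lowers it by one, except that a full step at level 0 ends the phase.

Let \(\bar h\) be the least level with \(\Delta_{\bar h}\le\delta\). Since \(R\le\epsilon/L\), we have \(\bar h\le H+1\). At level \(\bar h\) the algorithm either takes a full step or stops, so this level is never exceeded.

*Within a stage, contractions at the same level have different patterns.* Consider a contraction at level \(h\) with pattern \(A\), and put \(\eta_h=4L\Delta_h^2\). Just after it, \(D_A\le13\epsilon\eta_h/\theta\). Before the stage returns to level \(h\), it must take a full step of length
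\[
\Delta_{h+1}=\Delta_h^2/R=20\epsilon\eta_h/\theta^2 .
\]
By (4.3), this step reduces \(D_A\) by at least \(20\epsilon\eta_h/\theta\), and no other move in the stage increases \(D_A\). At every later visit to level \(h\), therefore,
\[
D_A\le-7\epsilon\eta_h/\theta<-5\eta_h .
\]
The first inequality in (4.2) now excludes another contraction at this level with pattern \(A\).

It follows that a stage has at most \(\nu\bar h\) contractions. It has no more full steps from positive levels than contractions, and every other kind of iteration ends it. Hence a stage has at most \(2\nu\bar h+1\) iterations.

A phase has at most \(\nu+1\) stages. Each completed phase reduces \(F\) by at least
\[
\frac{\epsilon R}4=\frac{\epsilon^2}{103680\,\nu^2L}.
\]
The total number of iterations is thus \(O(\nu^4(1+LF_{\rm gap}/\epsilon^2)H)\).

Finally, consider a segment search at level \(h\). In either call, \(\max\{\alpha,\beta\}\) is at least \(\theta\) times the length of the segment. The ratio of the larger tolerance to the smaller is at most
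\[
1+\theta\Delta_h/\eta_h=1+360\,\nu\,2^{2^h}.
\]
Therefore (2.3) is \(O(H+\log(2\nu+\nu G/\epsilon))\). Each iteration makes at most two calls, so Lemma 3.1 gives (4.7). ∎

**Corollary 4.1.** *Suppose that Assumption A holds with the same constants for all \(\epsilon\le1\).*

(i) *For fixed \(\epsilon\le1\), there is \(\gamma>0\) such that, for all large \(K\), Algorithm 2 with \(\delta=\exp(-\exp(\gamma\sqrt K))\) stops within \(K\) evaluations.*

(ii) *For \(k=1,2,\dots\), run Algorithm 2 with \(\epsilon_k=2^{-k}\) and \(\delta_k=2^{-2^k}\), starting each run from the previous output. The first \(k\) runs use \(O(\epsilon_k^{-2}\log^2(1/\epsilon_k))\) evaluations, with a constant depending only on \(L,G,\nu,S,F_{\rm gap}\). Every accumulation point \(x^*\) of the outputs satisfies \(0\in\sum_i\partial F_i(x^*)\). For \(b=1\), it is a Clarke stationary point of (1.1).*

*Proof.* For fixed \(\epsilon\), the bound (4.7) is at most a constant times \(H^2\), which gives (i). In (ii), run \(k\) costs \(O(4^kk^2)\), and the sum of these costs has the same order.

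Let outputs \(x^k\) converge to \(x^*\) along a subsequence, and let \(\rho>0\). The Clarke subdifferential is upper semicontinuous, with compact convex values. Hence, eventually along this subsequence,
\[
\partial_{\delta_k}F_i(x^k)\subset\partial F_i(x^*)+B(0,\rho)\quad\text{for all }i.
\]
Letting \(k\to\infty\) and then \(\rho\to0\) proves the assertion. ∎

**Remark 4.1.** Let \(b=1\), with \(N\) pieces. By Carathéodory's theorem, \(\mu\) is attained on at most \(n+1\) active cuts. Their labels can serve as the pattern in all the proofs above. Theorem 4.1 therefore also holds with \(\nu=\sum_{j=1}^{n+1}\binom Nj\), which is polynomial in \(N\) for fixed \(n\).

**Remark 4.2.** Algorithm 2 uses upper bounds \(L,G,\nu\), but its stopping test certifies stationarity whether or not they are correct. If they are unknown, run copies \(j=1,2,\dots\) with \(L=G=\nu=2^j\). Give copy \(j\) one in every \(2^j\) evaluations, and discard any copy that reaches \(\sigma\le0\). This increases (4.7) by a factor polynomial in \(\max\{2,L,1/L,G,\nu\}\) and preserves its dependence on \(\delta\) and \(\epsilon\).

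## 5. Lower bounds

Neither the factor \(\epsilon^{-2}\) nor the iterated logarithm can be removed. In this section \(m=b=1\), and the output of a method counts as an evaluated point. Every positive \(F\) is a nonzero-residual objective (1.1) with \(f=\sqrt{2F}\). First-order information about \(f\) and about \(F\) is then equivalent.

**Proposition 5.1.** *The following worst-case bounds hold for every deterministic method that finds \((\delta,\epsilon)\)-stationary points.*

(i) *For one piece, \(F_{\rm gap}\le V\), \(\delta\le\epsilon/L\) and unrestricted dimension, it needs \(\Omega(LV/\epsilon^2)\) evaluations.*

(ii) *For \(n=1\), class \((2,1,3)\), \(F_{\rm gap}\le1\), \(\epsilon\le1/2\) and \(\delta<1/2\), it needs at least \(\log\log(1/\delta)-3\) evaluations.*

*Proof.* (i) Carmon, Duchi, Hinder and Sidford [2] consider smooth functions \(\phi\) with \(L\)-Lipschitz gradient and \(\phi(0)-\inf\phi\le V\). They prove that, in sufficiently high dimension, deterministic methods need \(\Omega(LV/\epsilon^2)\) evaluations in the worst case to find a point with \(\|\nabla\phi\|\le2\epsilon\). Take \(x_0=0\) and \(F=\phi-\phi(0)+V+1\ge1\). Every \((\delta,\epsilon)\)-stationary point has \(\|\nabla\phi\|\le\epsilon+L\delta\le2\epsilon\), so their bound applies.

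(ii) We use an adversary argument of the kind familiar from root finding; compare [1]. The objective will be \(F=1+|u|\), with \(x_0=0\), where \(u'\) is 1-Lipschitz and takes values in \([3/4,5/4]\). A \((\delta,\epsilon)\)-stationary point must then be within \(\delta\) of the zero of \(u\).

Let \(\chi(t)=(\max\{0,1-t^2\})^2\). Then \(|\chi'|\le2\), and \(\chi'\) is 8-Lipschitz. Start with \(u_0(x)=x\) and \(\rho_0=1\). Writing \(\xi_k\) for the zero of \(u_k\), define
\[
u_{k+1}(x)=u_k(x)\pm2^{-k-4}\rho_k^2\,\chi\Big(\frac{x-\xi_k}{\rho_k}\Big),\qquad
\rho_{k+1}=2^{-k-5}\rho_k^2 .
\]
Summing the perturbations shows that every \(u_k\) has the required derivative bounds and satisfies \(|u_k(0)|\le1\), for any choice of signs.

Suppose that the first \(k\) evaluated points are at distance at least \(\rho_k\) from \(\xi_k\). Either sign then preserves all previous answers. The two possible zeros of \(u_{k+1}\) lie on opposite sides of \(\xi_k\), at distances between \(\rho_{k+1}\) and \(\rho_k/8\). Choose the side opposite to the next requested point, or either side if that point is \(\xi_k\), and answer according to \(u_{k+1}\). All \(k+1\) points are now at distance at least \(\rho_{k+1}\) from \(\xi_{k+1}\).

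The recursion gives \(\log(1/\rho_k)=6\cdot2^k-k-6\). Success within \(K\) evaluations on \(1+|u_K|\) thus requires \(\delta\ge2^{-6\cdot2^K}\), which proves (ii). ∎

## 6. Conclusions

Under Assumption A, the adaptive algorithm has a global, deterministic and dimension-free evaluation bound for the nonsmooth objective (1.1) itself. It allows nonzero residuals and both convex and concave kinks. For fixed problem constants, the cost is within a logarithm of the smooth optimum in \(\epsilon\). The optimal dependence on \(\delta\) lies between \(\log\log(1/\delta)\) and its square.

It remains open whether the square can be removed, and whether the dimension-free bound of Theorem 4.1 can be made polynomial in the number of pieces. The constants were chosen to keep the proofs short, and no numerical experiments are reported.
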